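# Short Proofs of Mistake Guarantees for Online Robust Control under Large Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

Ho, Le, Doyle and Yue showed that a robust control oracle, driven by an algorithm that chases consistent models, violates its objective only a bounded number of times. We prove their bound by the pigeonhole principle, sorting time steps by the distance the selected parameter has traveled. Their companion bound for weakly competitive selection follows from sorting time steps by residue. Neither argument needs stopping times. Each removes a factor of two, and one example attains both resulting bounds. We also give short proofs of the asymptotic and safety guarantees. One asymptotic statement relies on a consistency condition that the original proof uses tacitly, and we show that the statement fails without it.

## 1. Introduction

We revisit the analysis of the online control algorithm $\mathcal A_\pi(\mathtt{SEL})$ of Ho, Le, Doyle and Yue (2021), cited below as [HLDY]. At each step, a selector $\mathtt{SEL}$ proposes a model that explains the past, and an oracle $\pi$ supplies a controller for that model. The algorithm has two kinds of guarantee:

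- *Mistake guarantee:* the objective is violated finitely often, with an explicit bound. This is the main theorem, [HLDY, Theorem 2.9], together with its variants, Theorems 2.10 and 2.13. See Theorems 1 and 2 and Corollary 4 below.
- *Safety guarantee:* the state stays in an explicit ball [HLDY, Theorem 2.12]. See Theorem 3 below.

Appendix A proves these from the definitions, without using any outside result.

### 1.1 Problem Statement

The system is
$$x_{t+1}=f^*(t,x_t,u_t),\qquad t=0,1,\dots,$$
with states in a normed space and $f^*$ an unknown member of a known set $\mathcal F$.

**Uncertainty.** We are given a compact metric space $(\mathsf K,d)$ of diameter $\phi$, and models $\mathbb T[\theta]\subset\mathcal F$, $\theta\in\mathsf K$, that cover $\mathcal F$.

**Objective.** We are given $\{0,1\}$-valued costs $\mathcal G_t$. Time $t$ is a *mistake* if $\mathcal G_t(x_t,u_t)=1$. We write $g[a,b]$ for the number of mistakes at times $a,\dots,b$, and $g[0,\infty)$ for the total.

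**Algorithm.** Let $\mathcal D_t$ record the first $t$ transitions. Then $\mathcal A_\pi(\mathtt{SEL})$ plays
$$\theta_t=\mathtt{SEL}[\mathcal D_t],\qquad u_t=\pi[\theta_t](t,x_t).$$

### 1.2 Motivation and related work

*How much argument is needed to turn a bound on the selector's movement into a bound on mistakes?*

**The existing proof.** [HLDY, Appendix B] defines stopping times recursively, opening a new interval whenever the parameter leaves a ball of radius $\rho/2$, where $\rho$ is the oracle's robustness margin. Each ball is recentered at the last parameter of its interval, and the intervals are counted through the distances between consecutive centers. The weakly competitive case takes three further steps: choosing a subfamily of intervals, extracting subintervals by averaging, and building separated sets through a case distinction.

**Later work.** Yeh et al. (2024, Theorem 2) quote the main theorem with its original factor of two and apply it to voltage control. Yu, Ho and Wierman (2023) adapt the architecture to networked stabilization, and Ho (2026) proves it minimax optimal for a scalar problem. The framework is also developed in the thesis of Ho (2024, Chapter 6), whose proofs we have not been able to examine. The original proof is the simplest earlier one known to us.

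**Borrowed ideas.** Two observations below come from [HLDY] and are reproved here: the latest parameter can act as the true model for the entire past, and separated nested sets yield a packing. Our state bounds streamline their argument, including the count of expanding steps that goes back to Ho and Doyle (2019). Charging mistakes to a bounded quantity is classical in learning (Novikoff, 1962) and adaptive control (Yakubovich, 1969). Cutting a path at equal arc lengths is the textbook way to cover a rectifiable curve. Our contribution is to replace the interval constructions by two direct counts.

### 1.3 Overview of the approach

Define the step size and the distance traveled,
$$\delta_t=d(\theta_t,\theta_{t-1}),\qquad \ell_t=\delta_1+\dots+\delta_t,\qquad \ell_0=0.$$
Suppose the oracle makes at most $M$ mistakes whenever its parameter stays within $\rho$ of the truth.

- *Competitive selection: sort times by $\lfloor \ell_t/\rho\rfloor$.* There are few classes, and each contains at most $M$ mistakes.
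- *Weakly competitive selection: sort times by $t \bmod M$.* There are $M$ classes, and each contains few mistakes.

## 2. Main result

The definitions are those of [HLDY, Sections 2.1 and 2.2]. The constants $\rho,\gamma,\alpha,\beta$ are positive, and $T$ is a positive integer.

### 2.1 Conditions on the oracle $\pi$

A segment $(x_k,u_k)_{s\le k\le t}$ is *nominal for $\theta$* if there are $f\in\mathbb T[\theta]$ and parameters $\theta'_k$ with $d(\theta'_k,\theta)\le\rho$ such that
$$u_k=\pi[\theta'_k](k,x_k)\quad(s\le k\le t),\qquad x_{k+1}=f(k,x_k,u_k)\quad(s\le k<t).$$
It is *nominal* if it is nominal for some $\theta$.

**Robustness.** For $R\in[0,\infty]$, let $m(R;\theta)$ be the supremum of the number of mistakes over segments that are nominal for $\theta$ and satisfy $\|x_s\|\le R$. Allowing $s=t$ does not change this supremum, since a nominal segment can always be extended by one step. Put $M(R)=\sup_\theta m(R;\theta)$.

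The oracle is *$\rho$-robust* if $m(\infty;\theta)<\infty$ for every $\theta$. It is *uniformly $\rho$-robust* if $M:=M(\infty)<\infty$. The *local* versions of these properties require finiteness only for each finite $R$.

**Cost invariance.** Let $\mathsf X_t=\{x:\mathcal G_t(x,u)=0\text{ for some }u\}$. The oracle is *cost invariant* if, for all $t$, $\theta$ and $x\in\mathsf X_t$:

- $\mathcal G_t(x,\pi[\theta](t,x))=0$;
- $f(t,x,\pi[\theta'](t,x))\in\mathsf X_{t+1}$ whenever $f\in\mathbb T[\theta]$ and $d(\theta',\theta)\le\rho$.

**Single-step robustness.** The oracle is *$(\alpha,\beta)$-single-step robust* if, for all $t,x,\theta,\theta'$ and $f\in\mathbb T[\theta]$,
$$\|f(t,x,\pi[\theta'](t,x))\|\le\alpha\, d(\theta,\theta')\|x\|+\beta .$$

### 2.2 Conditions on the selector $\mathtt{SEL}$

**Consistent sets.** The parameters consistent with $\mathcal D_t$ form the set
$$\mathsf Q_t=\{\theta:\text{ some }f\in\mathbb T[\theta]\text{ satisfies }x_{k+1}=f(k,x_k,u_k)\text{ for all }k<t\}.$$
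Let $\mathsf P_t$ be its closure. The selector always returns $\theta_t\in\mathsf P_t$.

The sets $\mathsf P_t$ are nonempty, compact and decreasing. For $s\le t$, their Hausdorff distance is therefore
$$d_H(\mathsf P_s,\mathsf P_t)=\max_{p\in\mathsf P_s}d(p,\mathsf P_t)\le\phi ,$$
and it can only grow when the interval $[s,t]$ is enlarged.

**Chasing properties.** The selector may satisfy:

- **(A)** $\theta_t$ converges.
- **(B)** $\delta_t\to0$.
- **(C)** *$\gamma$-competitiveness:* $\ell_t-\ell_s\le\gamma\, d_H(\mathsf P_s,\mathsf P_t)$ for all $0\le s\le t$.
- **(D)** *$(\gamma,T)$-weak competitiveness:* the same inequality whenever $0\le t-s\le T$.

For $\mathsf S\subset\mathsf K$, the *packing number* $N(\mathsf S,r)$ is the largest number of points of $\mathsf S$ with pairwise distances greater than $r$. It is finite for $r>0$ by compactness.

### 2.3 Main Results

#### 2.3.1 Finite mistake guarantees

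**Theorem 1** (cf. [HLDY, Theorem 2.9]).

(i) *Suppose that $\theta_t\to\theta_\infty$, that $\pi$ is $\rho$-robust (locally suffices), and that $\theta_\infty\in\mathsf Q_t$ for all $t$. Then $g[0,\infty)<\infty$. The last hypothesis holds automatically if the sets $\mathsf Q_t$ are closed, and it is unnecessary if $\pi$ is locally uniformly $\rho$-robust.*

(ii) *If $\pi$ is uniformly $\rho$-robust and (C) holds, then*
$$g[0,\infty)\le M\Big(\Big\lfloor\frac{\gamma\phi}{\rho}\Big\rfloor+1\Big).$$
*Moreover, $g[a,b]\le M\big(\lfloor\frac\gamma\rho\, d_H(\mathsf P_a,\mathsf P_b)\rfloor+1\big)$ for all $a\le b$.*

Part (ii) implies the original bound $M(2\gamma\phi/\rho+1)$, with no added hypothesis.

**Remark.** [HLDY] treats every point of the closure $\mathsf P_t$ as a consistent parameter, and its proof of (i) applies this to $\theta_\infty$. Under that convention, part (i) contains their statement in full. Without it, their statement is false (Section 3.2). No other result below needs the convention.

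**Theorem 2** (cf. [HLDY, Theorem 2.10]). *Let $\pi$ be uniformly $\rho$-robust and cost invariant.*

(i) *If (B) holds, then $g[0,\infty)<\infty$.*

(ii) *If (D) holds, then*
$$g[0,\infty)\le M\,N(\mathsf K,r),\qquad r=\frac\rho\gamma\,\frac{T}{M+T}.$$
*Moreover, $g[a,b]\le M\big(N(\mathsf P_a\setminus\mathsf P_b,r)+1\big)$ for all $a\le b$.*

Part (ii) implies the original bound $M(N(\mathsf K,r/2)+1)$. The two bounds on $g[a,b]$ likewise imply the refinements in [HLDY, Section 2.3.3].

#### 2.3.2 Worst-case bounds on the state

**Theorem 3** (cf. [HLDY, Theorem 2.12]). *Let $\pi$ be $(\alpha,\beta)$-single-step robust.*

(i) *If (C) holds, then for all $t$,*
$$\|x_t\|\le e^{\alpha\gamma\phi}\Big(e^{-t}\|x_0\|+\beta\frac e{e-1}\Big).$$

(ii) *If (D) holds, then for every $\mu\in(0,1)$, with $n^*=N(\mathsf K,\frac\mu{\alpha\gamma})$,*
$$\sup_t\|x_t\|\le\big(1+(\alpha\phi)^{n^*}\big)\max\Big\{\frac\beta{1-\mu},\|x_0\|\Big\}+\beta\sum_{k=0}^{n^*}(\alpha\phi)^k .$$

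(iii) *If (B) holds, then $\sup_t\|x_t\|<\infty$.*

#### 2.3.3 Locally robust oracles

**Corollary 4** (cf. [HLDY, Theorem 2.13]). *If $\pi$ is single-step robust, then local uniform $\rho$-robustness suffices in Theorems 1(ii) and 2. In the bounds, $M$ is replaced by $M(R)$, where $R$ is the bound on $\sup_t\|x_t\|$ from the corresponding part of Theorem 3.*

Theorem 1(i) is already stated in local form.

## 3. Examples

In both examples the state is real, $x_0=1$, and time $t$ is a mistake exactly when $x_t\ne0$. We take $\mathsf K\subset\mathbb R$, singleton models $\mathbb T[\theta]=\{f_\theta\}$, and $\theta_t=\min\mathsf P_t$. This selector is nondecreasing, so
$$\ell_t-\ell_s=\theta_t-\theta_s=d(\theta_s,\mathsf P_t)\le d_H(\mathsf P_s,\mathsf P_t).$$
It therefore satisfies (A)–(D) with $\gamma=1$.

### 3.1 Both mistake bounds are attained

Fix integers $M,n\ge1$ and a margin $\frac n{n+1}<\rho<1$. Let $\mathsf K=\{0,\dots,n\}$, $\pi[\theta]\equiv\theta$, and
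$$f_\theta(t,x,u)=\begin{cases}0&\text{if }u=\theta\text{ and }M\text{ divides }t+1,\\ x&\text{otherwise.}\end{cases}$$
On a segment nominal for $\theta$, the input is always $\theta$, so the state vanishes from the next multiple of $M$ onward. Hence $\pi$ is uniformly $\rho$-robust with constant $M$. It is cost invariant because every $f_\theta$ fixes the state $0$.

Take $f^*=f_n$. The selector spends $M$ steps on each of $0,\dots,n$ before the state vanishes, which gives $M(n+1)$ mistakes. Since $\lfloor n/\rho\rfloor+1=N(\mathsf K,r)=n+1$, the total bounds in Theorems 1(ii) and 2(ii) hold with equality.

### 3.2 Consistency of the limit cannot be dropped

Let $\mathsf K=\{0,2\}\cup\{1/n:n\ge1\}$ and $\rho=\frac12$. Let $\pi[2]\equiv1$ and $\pi[\theta]\equiv0$ for $\theta\neq2$. Define
$$f_0\equiv0,\qquad f_{1/n}(t,x,u)=\mathbf 1\{t<n\},\qquad f_2(t,x,u)=1-u .$$
A segment nominal for $0$ or $2$ has at most one mistake, and a segment nominal for $1/n$ has at most $n+1$. So $\pi$ is $\rho$-robust.

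Take $f^*=f_2$. If all inputs before time $t$ were $0$, then $x_1=\dots=x_t=1$, so $1/n\in\mathsf Q_t$ for every $n>t$. Thus $0\in\mathsf P_t$, which gives $\theta_t=0$ and $u_t=0$. By induction, every time is a mistake, although the selector converges and the oracle is robust. Here $\theta_\infty=0$ lies in $\mathsf P_t\setminus\mathsf Q_t$ for all $t\ge1$.

## Appendix A. Proofs of the main results

We identify a time interval with the segment of the closed-loop trajectory over it.

### A.1 Theorem 1

**Lemma A.1.** *If $\theta\in\mathsf P_t$ and $d(\theta_k,\theta)<\rho$ for $s\le k\le t$, then $[s,t]$ is nominal. If also $\theta\in\mathsf Q_t$, it is nominal for $\theta$. In particular, $[s,t]$ is nominal whenever $\ell_t-\ell_s<\rho$.*

*Proof.* For $\theta\in\mathsf Q_t$ this is the definition. Otherwise, replace $\theta$ by a point of $\mathsf Q_t$ close enough to preserve the finitely many strict inequalities. For the last claim take $\theta=\theta_t$. ∎

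*Proof of Theorem 1(i).* The sets $\mathsf P_t$ are closed and decreasing, so they all contain $\theta_\infty$. Choose $s$ with $d(\theta_k,\theta_\infty)<\rho$ for all $k\ge s$, and apply Lemma A.1 to every interval $[s,t]$. This gives $g[0,\infty)\le s+M(\|x_s\|)$. If $\theta_\infty$ lies in every $\mathsf Q_t$, it gives $g[0,\infty)\le s+m(\|x_s\|;\theta_\infty)$. ∎

*Proof of Theorem 1(ii).* Sort the times $t\in[a,b]$ by the value of $\lfloor(\ell_t-\ell_a)/\rho\rfloor$. By (C), there are at most $\lfloor\frac\gamma\rho d_H(\mathsf P_a,\mathsf P_b)\rfloor+1$ classes. Each class is an interval on which $\ell$ increases by less than $\rho$, so it is nominal and contains at most $M$ mistakes. For the total, take $a=0$, use $d_H\le\phi$, and let $b\to\infty$. ∎

### A.2 Theorem 2

**Lemma A.2.** *If $t_0<\dots<t_n$ and $d_H(\mathsf P_{t_{j-1}},\mathsf P_{t_j})>r>0$ for $1\le j\le n$, then $n\le N(\mathsf P_{t_0}\setminus\mathsf P_{t_n},r)$ and $n+1\le N(\mathsf K,r)$.*

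*Proof.* Pick $p_j\in\mathsf P_{t_{j-1}}$ with $d(p_j,\mathsf P_{t_j})>r$ for $1\le j\le n$, and pick any $p_{n+1}\in\mathsf P_{t_n}$. All points after $p_j$ lie in $\mathsf P_{t_j}$, so the pairwise distances exceed $r$. The first $n$ points lie in $\mathsf P_{t_0}\setminus\mathsf P_{t_n}$. ∎

*Proof of Theorem 2.* On a nominal interval, if $k$ is not a mistake, then neither is $k+1$. Indeed $x_k\in\mathsf X_k$, so cost invariance gives $x_{k+1}\in\mathsf X_{k+1}$ and then zero cost at time $k+1$. A nominal interval $[t-M,t]$ ending in a mistake would therefore contain $M+1$ mistakes, which is impossible. By Lemma A.1,
$$\ell_t-\ell_{t-M}\ge\rho\qquad\text{at every mistake }t\ge M.\tag{1}$$
If $M=0$, this rules out all mistakes, so assume $M\ge1$.

(i) Under (B), the left side of (1) tends to zero, so mistakes eventually stop.

(ii) Let $t_0<\dots<t_n$ be the mistakes in $[a,b]$ that lie in one residue class modulo $M$. For $j\ge1$, the window $[t_j-M,t_j]$ lies inside $[t_{j-1},t_j]$ and splits into $\lceil M/T\rceil$ pieces of at most $T$ steps. Using (1), and (D) on each piece,
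$$\rho\le\gamma\,\lceil M/T\rceil\; d_H(\mathsf P_{t_{j-1}},\mathsf P_{t_j}).$$
Since $\lceil M/T\rceil<(M+T)/T$, this Hausdorff distance exceeds $r$. By Lemma A.2, the number $n+1$ of mistakes in the class is at most $N(\mathsf P_a\setminus\mathsf P_b,r)+1$, and also at most $N(\mathsf K,r)$. Sum over the $M$ classes. For the total, take $a=0$ and let $b\to\infty$. ∎

### A.3 Worst-case bounds on the state

*Proof of Theorem 3.* For $t\ge1$ and $\theta\in\mathsf Q_t$, single-step robustness gives $\|x_t\|\le\alpha\,d(\theta,\theta_{t-1})\|x_{t-1}\|+\beta$. Letting $\theta\to\theta_t$ within $\mathsf Q_t$ yields
$$\|x_t\|\le\alpha\delta_t\|x_{t-1}\|+\beta.\tag{2}$$

(i) Put $y_t=e^{-\alpha\ell_t}\|x_t\|$. Since $z\le e^{z-1}$ for all real $z$, (2) gives $y_t\le y_{t-1}/e+\beta$. Hence $y_t\le e^{-t}\|x_0\|+\beta e/(e-1)$. Now use $\ell_t\le\gamma\phi$.

(ii) Call step $t$ *large* if $\alpha\delta_t>\mu$. By (D), a large step has $d_H(\mathsf P_{t-1},\mathsf P_t)>\mu/(\alpha\gamma)$. Lemma A.2, applied to time $0$ followed by the large steps, shows that there are fewer than $n^*$ of them. Put
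$$B_0=\max\Big\{\frac\beta{1-\mu},\|x_0\|\Big\},\qquad B_{j+1}=\alpha\phi B_j+\beta .$$
By (2), a step that is not large preserves any bound $\|x\|\le B$ with $B\ge\beta/(1-\mu)$. A large step turns the bound $B_j$ into $B_{j+1}$. If any large step occurs, then $\alpha\phi>\mu$, so every $B_j$ is at least $\beta/(1-\mu)$. Thus, when exactly $j$ of the steps $1,\dots,t$ are large,
$$\|x_t\|\le B_j=(\alpha\phi)^jB_0+\beta\sum_{k<j}(\alpha\phi)^k .$$
The claim follows because $j<n^*$ and $(\alpha\phi)^j\le1+(\alpha\phi)^{n^*}$.

(iii) Eventually $\alpha\delta_t\le\frac12$, after which (2) gives $\|x_t\|\le\max\{\|x_{t-1}\|,2\beta\}$. ∎

### A.4 Locally robust oracles

*Proof of Corollary 4.* The proofs of Theorems 1(ii) and 2 use $M$ only as an integer bound on the mistakes in nominal intervals of the closed-loop trajectory. Every such interval starts at a state of norm at most $R$, so $M(R)$ is such a bound. ∎
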